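\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\ep}{\varepsilon}

\title{Copying with a Lag:\\ A Short Proof of a Theorem of Rainer and Solan}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Rainer and Solan showed that in continuous-time Matching Pennies, every mixed strategy with delay has a pure response whose payoff is arbitrarily close to 1. We give a short proof, in which the response copies the opponent with a deterministic, piecewise constant lag. The proof allows random time grids, and covers every discounted repeated game in continuous time with finitely many players and actions: under mixed strategies with delay, each player's minmax value equals her pure minmax value in the one-shot game.
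\end{abstract}

\noindent\textbf{Keywords:} Repeated games, continuous time, strategies with delay, minmax value.

\section{Introduction}

When a game is repeated in continuous time, the players' reactions must be restricted for the play to be well defined, see Simon and Stinchcombe (1989) and Bergin and MacLeod (1993). A restriction that is common in differential games is delay: a strategy comes with a grid of times, and takes in new information only at these times. Cardaliaguet (2007) and Cardaliaguet and Rainer (2009) use random strategies of this kind in games with asymmetric information. Buckdahn, Li, and Quincampoix (2013) show that randomization yields a value without Isaacs' condition, when both players are tied to a common grid whose mesh goes to 0.

Rainer and Solan (2024) study the case where each player chooses her own grid, possibly at random. They show that in Matching Pennies, against any given mixed strategy, the opponent can win almost all the time. They also state that, by analogous arguments, the minmax value in every game with finitely many players and actions is the pure minmax value of the one-shot game. Their proof starts from a game in which one player guesses a random function. Using Lusin's Theorem, they select a dyadic scale, sample the function at the start of each dyadic interval, and guess by majority. They then take a second dyadic partition, discard the intervals that meet the opponent's grid, and run a rescaled copy of the guessing rule on each interval.\footnote{Our description and numbering refer to the arXiv version; we have not seen the journal text. That version treats the compact set in Lusin's Theorem as a finite union of intervals, which it need not be, and the grid points as random variables, which the definition of a mixed strategy does not require. The proof below needs neither property.}

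In this paper we give a simpler proof, directly for the general statement. The response is described by one formula: at time $t$, play a best reply to what the opponents played at time $t-\ell(t)$, where $\ell$ is a positive step function. To see that a good $\ell$ exists, let $L(t)$ be the infimum over $\ell$ of the expected amount of time in $[0,t)$ at which the lagged observation is wrong. One change of lag at time $t$ shows that $L(t+h)\le L(t)+o(h)$. Hence $L$ vanishes identically. This replaces Lusin's Theorem, the sampling and majority rule, both dyadic partitions, and the time changes.

We keep from Rainer and Solan the model and the key observation that between two grid points an opponent cannot react, so that her play is merely a random function to be guessed. The analytic tool is the continuity of translations in $L^1$. Its use to approximate a process by its own past is familiar from the construction of the stochastic integral, see, e.g., Karatzas and Shreve (1991, Section 3.2). We include its short proof, as well as a proof that plays are well defined.

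Section~\ref{section:guess} treats the guessing game, where a constant lag suffices. Section~\ref{section:repeated} treats repeated games, and Matching Pennies in particular.

\section{The Guessing Game}
\label{section:guess}

Aqua announces a probability space $(\Omega,\calF,\prob)$ and a jointly measurable function $f:\Omega\times[0,1)\to\{a,b\}$. A point $\omega$ is drawn and hidden from Bard. Bard cuts $[0,1)$ into finitely many intervals and goes through them from left to right: on each, she first guesses $f_\omega=f(\omega,\cdot)$ and then observes it. Her payoff is the expected Lebesgue measure of the set on which her guess is correct.

Denote the Lebesgue measure by $\lambda$. Throughout the paper, a function of time with values in a finite set $B$ is extended to negative times by a default element of $B$, fixed once and for all. For such a function $u$, set
\[
\Delta_T(u,\delta):=\lambda\bigl(\{t\in[0,T)\colon u(t)\neq u(t-\delta)\}\bigr).
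\]
The following lemma is the classical continuity of translations.

\begin{lemma}
\label{lemma:shift}
If $B$ is finite and $u:[0,T)\to B$ is measurable, then $\Delta_T(u,\delta)\to0$ as $\delta\downarrow0$.
\end{lemma}

\begin{proof}
Let $\eta>0$. Each level set of $u$ can be approximated in measure by finite unions of intervals. Hence there is a step function $w$ that differs from $u$ on a set of measure at most $\eta$. If $w$, extended to negative times, has $k$ discontinuities, then
$\Delta_T(u,\delta)\le 2\eta+\Delta_T(w,\delta)\le2\eta+k\delta$.
\end{proof}

Let Bard cut $[0,1)$ into $K$ equal intervals, and guess $f_\omega(t-1/K)$ at the point $t$. She knows this value before the interval containing $t$ is played. The set on which she errs has measure $\Delta_1(f_\omega,1/K)$. This quantity is measurable in $\omega$ by Fubini's Theorem, is at most 1, and tends to 0 for every $\omega$. It therefore tends to 0 in probability and in expectation. We thus obtain the conclusions of Proposition 2.1 and Corollary 2.2 of Rainer and Solan (2024).

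\begin{proposition}
For every choice of Aqua and every $\ep>0$, all sufficiently large $K$ satisfy
\[
\prob\Bigl(\lambda\bigl(\{t\in[0,1)\colon f_\omega(t)=f_\omega(t-1/K)\}\bigr)\ge1-\ep\Bigr)\ge1-\ep .
\]
In particular, the guessing game has value 1.
\end{proposition}

\section{The Continuous-Time Repeated Game}
\label{section:repeated}

Let $I$ be a finite set of at least two players, and let $r>0$ be the discount rate. Player~$i$ has a finite action set $A^i$ and a payoff function $g^i:\prod_{j\in I}A^j\to\dR$. The superscript $-i$ refers to the players other than $i$. The pure minmax value of player~$i$ in the one-shot game is
\[
v^i:=\min_{a^{-i}\in A^{-i}}\ \max_{a^i\in A^i}\ g^i(a^i,a^{-i}).
\]
In Matching Pennies the players are Aqua and Bard, both with actions $\{a,b\}$. Bard receives 1 if the actions agree, Aqua receives 1 if they differ, and the other payoffs are 0. Thus $v^{\rm Aqua}=v^{\rm Bard}=1$.

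The next three definitions are those of Rainer and Solan (2024), for any number of players. Equalities between functions of time are understood $\lambda$-almost everywhere.

\begin{definition}[controls]
The set $\calU^i$ of \emph{controls} of player~$i$ consists of the measurable functions $u^i:\dR_+\to A^i$. It carries the metric
$d(u^i,\widetilde u^i)=\int_0^\infty re^{-rt}\mathbf{1}_{\{u^i(t)\ne\widetilde u^i(t)\}}\rmd t$
and the Borel $\sigma$-algebra.
\end{definition}

This space is separable, and convergence in it is convergence in measure on every bounded interval. A profile $u\in\calU:=\prod_{j\in I}\calU^j$ gives player~$i$ the payoff $\gamma^i(u):=\int_0^\infty re^{-rt}g^i(u(t))\rmd t$.

\begin{definition}[strategies]
A measurable map $\sigma^i:\calU^{-i}\to\calU^i$ is a \emph{(pure) strategy} if it has a \emph{grid} $0=t_0<t_1<\cdots$, with $t_n\to\infty$, such that for every $n$, inputs that agree on $[0,t_n]$ have outputs that agree on $[0,t_{n+1}]$.
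\end{definition}

We fix one grid for each strategy. For every $t\geq 0$ we then have:
\begin{equation}
\label{equ:delay}
\begin{array}{c}
\mbox{inputs that agree on $[0,t]$ have outputs that agree}\\
\mbox{up to the first grid point strictly after $t$.}
\end{array}
\end{equation}

\begin{definition}[mixed strategies]
A \emph{mixed strategy} of player~$i$ is a measurable map $\mu^i:\Omega^i\times\calU^{-i}\to\calU^i$, where $(\Omega^i,\calF^i,\prob^i)$ is a probability space, such that $\mu^i(\omega^i,\cdot)$ is a strategy for almost every $\omega^i$.
\end{definition}

The grid may depend on $\omega^i$ in any way. After deleting a null set, we assume that $\mu^i(\omega^i,\cdot)$ is a strategy for every $\omega^i$. A profile $\mu$ of mixed strategies then assigns a profile $\mu(\omega)$ of strategies to each point $\omega$ of the product space $(\Omega,\calF,\prob)$.

We first record that the play is well defined, and that a change of strategy does not affect the opponents immediately. The proof is the standard iteration for strategies with delay, see, e.g., Buckdahn, Li, and Quincampoix (2013, Lemma 2.2 of the arXiv version).

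\begin{proposition}
\label{prop:play}
\begin{enumerate}
\item[(a)] Every profile $\sigma$ of strategies has a unique \emph{play}, that is, a unique $u_\sigma\in\calU$ with $u_\sigma^j=\sigma^j(u_\sigma^{-j})$ for all $j\in I$. For a profile $\mu$ of mixed strategies, $\omega\mapsto u_{\mu(\omega)}$ is measurable.
\item[(b)] Suppose that player~$i$ replaces $\sigma^i$ by a strategy that, for every input, has the same output on $[0,t]$. Then the other players' controls in the play are unchanged on $[0,\tau]$, where $\tau$ is the first point of their grids strictly after $t$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Set $\Phi(u):=(\sigma^j(u^{-j}))_{j\in I}$, and let $0=s_0<s_1<\cdots$ list the union of the grids, so that $s_n\to\infty$. By \eqref{equ:delay}, $\Phi$ turns agreement on $[0,s_n]$ into agreement on $[0,s_{n+1}]$. By induction, the restriction of the iterate $\Phi^n(u)$ to $[0,s_n]$ does not depend on $u$. Hence the iterates stabilize on every bounded interval, and their limit is the unique fixed point of $\Phi$. For mixed strategies, start from a deterministic $u$. Each iterate is measurable in $\omega$, and so is the limit.

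(b) Start the old and the new iteration from the same $u$. By \eqref{equ:delay} and induction, they agree on $[0,t]$ at every step. Thus the two plays agree on $[0,t]$. Now apply \eqref{equ:delay} to each $\sigma^j$, $j\ne i$.
\end{proof}

The payoff under a profile of mixed strategies is $\gamma^i(\mu):=\E[\gamma^i(u_{\mu(\omega)})]$.

We now define the responses of player~$i$. Fix a map $\beta:A^{-i}\to A^i$ that selects a best reply in the one-shot game. A \emph{lag} is a step function $\ell:\dR_+\to(0,\infty)$ with finitely many steps. Set
\[
\sigma_\ell(u^{-i})(t):=\beta\bigl(u^{-i}(t-\ell(t))\bigr).
\]
The map $\sigma_\ell$ is continuous, as it involves only finitely many translations, and the multiples of $\min\ell$ form a grid for it. It is therefore a strategy.

\begin{theorem}
\label{theorem:main}
For every player~$i$, every profile $\mu^{-i}$ of mixed strategies of her opponents, and every $\ep>0$, there is a lag $\ell$ such that $\gamma^i(\sigma_\ell,\mu^{-i})>v^i-\ep$.
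\end{theorem}

\begin{proof}
Let $X_\ell$ be the random profile of the opponents' controls in the play of $(\sigma_\ell,\mu^{-i})$. Call $s$ an \emph{error time} for $\ell$ if $X_\ell(s)\ne X_\ell(s-\ell(s))$. Let $m_\ell(t)$ be the expected Lebesgue measure of the set of error times in $[0,t)$, and set
\[
L(t):=\inf_\ell m_\ell(t).
\]
Each $m_\ell$ is nondecreasing, is 1-Lipschitz, and vanishes at 0, so the same holds for $L$. We claim that $L\equiv0$. Since $L$ is Lipschitz, it suffices to show that its right derivative is 0 at every $t\ge0$.

Fix $t$. Given $h>0$, choose first a lag $\ell$ and then $\delta>0$ such that
\[
m_\ell(t)\le L(t)+h^2
\qquad\mbox{and}\qquad
\E\bigl[\Delta_{t+h}(X_\ell,\delta)\bigr]\le h^2 .
\]
The second choice is possible by Lemma~\ref{lemma:shift} and bounded convergence. Let $\ell'$ equal $\ell$ on $[0,t)$ and $\delta$ on $[t,\infty)$. By Proposition~\ref{prop:play}(b), for every $\omega$,
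\begin{equation}
\label{equ:same}
X_{\ell'}=X_\ell\quad\mbox{on }[0,\tau(\omega)],
\end{equation}
where $\tau(\omega)>t$ is the opponents' next grid point, which does not depend on $h$, $\ell$, or $\delta$. In particular, $m_{\ell'}(t)=m_\ell(t)$.

Let $R_h$ be the event that $X_{\ell'}$ and $X_\ell$ do not agree on $[0,t+h]$; it is measurable by Proposition~\ref{prop:play}(a). The error times for $\ell'$ in $[t,t+h)$ have measure at most $h$ on $R_h$, and at most $\Delta_{t+h}(X_\ell,\delta)$ outside $R_h$. Therefore
\[
L(t+h)\le m_{\ell'}(t+h)\le L(t)+2h^2+h\,\prob(R_h).
\]
By \eqref{equ:same}, $\omega\notin R_h$ as soon as $h\le\tau(\omega)-t$. By bounded convergence, $\prob(R_h)\to0$ along every sequence $h\downarrow0$, and the claim follows.

Finally, assume without loss of generality that $0\le g^i\le1$. At a time that is not an error time, player~$i$ plays a best reply to the current actions of her opponents, and earns at least $v^i$. Hence, for every $T$ and every $\ell$,
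\[
\gamma^i(\sigma_\ell,\mu^{-i})\ge v^i-r\,m_\ell(T)-e^{-rT}.
\]
Choose $T$ with $e^{-rT}<\ep/2$ and then, since $L(T)=0$, a lag $\ell$ with $r\,m_\ell(T)<\ep/2$.
\end{proof}

The opponents can hold player~$i$ to $v^i$ by playing forever an action profile that attains the minimum in the definition of $v^i$. Together with Theorem~\ref{theorem:main}, this gives the result of Rainer and Solan (2024). The second sentence below is their Proposition 3.6.

\begin{corollary}
For every player~$i$,
\[
\inf_{\mu^{-i}}\ \sup_{\mu^i}\ \gamma^i(\mu^i,\mu^{-i})=v^i,
\]
where all players range over mixed strategies with delay. In Matching Pennies, for every mixed strategy of either player and every $\ep>0$, the other player has a pure strategy that yields her more than $1-\ep$.
\end{corollary}

\begin{remark}
\upshape
In contrast to Section~\ref{section:guess}, a constant lag is not enough. Consider Matching Pennies with default action $a$, and let Aqua use the following pure strategy, with grid $0,\eta,2\eta,\ldots$. Let $s$ be the essential infimum of the times at which Bard plays $b$. If $s\in\{0,\infty\}$, Aqua always plays $b$. Otherwise she plays $b$ until the first grid point strictly after $s$, and from then on plays $a,b,a,\ldots$ on consecutive intervals of length $s$. If Bard copies Aqua with a constant lag $\delta$, then $s=\delta$, and the actions agree only between $\delta$ and the next grid point. Bard's payoff is thus at most $r\eta$, whatever $\delta$ she chooses.
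\end{remark}

\begin{thebibliography}{9}

\bibitem{BM}
Bergin, J. and MacLeod, W. B. (1993) Continuous time repeated games. \emph{International Economic Review}, 34(1), 21--37.

\bibitem{BLQ}
Buckdahn, R., Li, J., and Quincampoix, M. (2013) Value function of differential games without Isaacs conditions. An approach with nonanticipative mixed strategies. \emph{International Journal of Game Theory}, 42, 989--1020. arXiv:1202.1443.

\bibitem{C}
Cardaliaguet, P. (2007) Differential games with asymmetric information. \emph{SIAM Journal on Control and Optimization}, 46(3), 816--838.

\bibitem{CR}
Cardaliaguet, P. and Rainer, C. (2009) Stochastic differential games with asymmetric information. \emph{Applied Mathematics and Optimization}, 59(1), 1--36.

\bibitem{KS}
Karatzas, I. and Shreve, S. E. (1991) \emph{Brownian Motion and Stochastic Calculus}, second edition, Springer, New York.

\bibitem{RS}
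Rainer, C. and Solan, E. (2024) Guessing a random function and repeated games in continuous time. \emph{Operations Research Letters}, 54, 107120. arXiv:2311.15048.

\bibitem{SS}
Simon, L. K. and Stinchcombe, M. B. (1989) Extensive form games in continuous time: Pure strategies. \emph{Econometrica}, 57(5), 1171--1214.

\end{thebibliography}

\end{document}
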